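# OSCILLATION BOUNDS FOR ENVELOPE THEOREMS WITH ARBITRARY CHOICE SETS

Claude

*Autonomous unpublished manuscript*

Envelope theorems guarantee that the difference quotients of a value function converge. This paper bounds how often they can oscillate first. Consider a program with an arbitrary choice set and $k$ constraints. Suppose that its Lagrangian has saddle points and is affine in the parameter, with slope at most one in absolute value at optimal choices and multipliers. We prove that $N$ oscillations of size $\varepsilon$ require $k+1\ge c(\varepsilon\log N)^{2+\kappa}$, where $\kappa=1/2000$, while $O(\log^3N)$ constraints suffice for $\varepsilon=1/18$. The proof improves, by a power of $\log N$, the $\Omega(\log^2N)$ lower bound on the approximate rank of the greater-than matrix. For finite zero-sum games with affine payoffs of slope in $[-1,1]$, in which the minimizer has $k$ pure strategies, the maximal number of oscillations is $k^{\Theta(1/\varepsilon)}$ when $\varepsilon\le1/4$ and $k\ge\varepsilon^{-7}$.

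KEYWORDS: Envelope theorem, parameterized constraints, saddle point, approximate rank, greater-than matrix.

## 1. INTRODUCTION

AN ENVELOPE THEOREM identifies the limit of the quotient $q(t)=(V(t)-V(0))/t$, where $V$ is the value of a parameterized optimization problem. Milgrom and Segal (2002) showed by example that the limit may fail to exist: their value function $t\sin\log t$ has quotients that oscillate forever. For maximization over arbitrary choice sets, they excluded this behavior by equidifferentiability. For saddle-point problems and parameterized constraints (their Theorem 5 and Corollary 5), they also used compactness. That argument does not say how long the quotients can imitate the counterexample before settling down.

Say that $V$ makes *$N$ swings of size $\varepsilon$* if there are a number $a$ and points $t_1>s_1>\dots>t_N>s_N>0$ such that

$$q(t_i)\ge a+\varepsilon,\qquad q(s_i)\le a-\varepsilon\qquad(i=1,\dots,N).\tag{1}$$

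When the objective is affine in $t$ and the feasible set is fixed, $V$ is convex and makes at most one swing. With $k$ parameterized constraints, and the slope of the Lagrangian bounded by one, we show that the largest possible number of swings of size $1/18$ lies, for large $k$, between

$$\exp(ck^{1/3})\qquad\text{and}\qquad\exp(Ck^{1/(2+\kappa)}),\qquad\kappa=1/2000.$$

The upper bound uses no structure on the choice set. The lower bound is attained by linear programs.

The problem turns out to be equivalent to a question about matrices. The $N\times N$ *greater-than matrix* has entries $1$ on and above the diagonal and $-1$ below it. Its *approximate rank* is the least rank of a matrix that approximates every entry within a fixed error smaller than one. This rank is known to be $\Omega(\log^2N)$ and $O(\log^3N)$; see Lee and Shraibman (2009) and Alon, Lee, Shraibman, and Vempala (2013). We know of no earlier improvement of either exponent. Our main contribution is the lower bound $\Omega(\log^{2+\kappa}N)$. The constant $\kappa$ is small and has not been optimized, and the gap to the exponent $3$ remains open.

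The earlier lower bound rests on the fact that a bounded kernel of rank $n$ has trace norm at most $\sqrt n$. We apply the same reasoning after multiplying the matrix, entry by entry, by a polynomial kernel of degree $r$. Passing from degree $r$ to degree $r+1$ multiplies the number of monomials by only about $n/r$, so $\sqrt n$ is replaced by $\sqrt{n/r}$. To use this gain we must know high moments of the vectors that represent the matrix. The order of the rows supplies them: revealing the digits of a row index produces a martingale, to which a central limit argument applies after a little conditioning.

Section 2 reduces swings to matrices and proves the rank bound. Section 3 applies it to constrained programs and obtains matching bounds for zero-sum games. Section 4 concludes.

## 2. GENERAL RESULTS

The letters $c,C$ and the symbol $O(\cdot)$ involve only absolute positive constants. Logarithms are natural.

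### 2.1. *Swings and Ladders*

Let $X$ and $Y$ be arbitrary sets. Suppose that for each $t\in[0,\delta]$ the function $f(\cdot,\cdot,t)$ has a saddle point $(x_t,y_t)$, with $x$ maximizing and $y$ minimizing. Let $V(t)$ be the saddle value.

**THEOREM 1:** *Suppose that $B:X\times Y\to\mathbb R$ and $\gamma\ge0$ satisfy*

$$|f(x_t,y_s,s)-f(x_t,y_s,t)-(s-t)B(x_t,y_s)|\le\gamma|s-t|$$

*for all $s,t\in[0,\delta]$. If* (1) *holds with $t_1\le\delta$, then $B(x_{t_i},y_{s_j})-a$ is at least $\varepsilon-\gamma$ for $i\le j$ and at most $-(\varepsilon-\gamma)$ for $i>j$.*

PROOF: Put $t=t_i$ and $s=s_j$. The saddle-point inequalities give $V(s)\ge f(x_t,y_s,s)$ and $V(t)\le f(x_t,y_s,t)$. Hence

$$(t-s)(B(x_t,y_s)-a)+\gamma|t-s|\ge V(t)-V(s)-a(t-s)\ge\varepsilon(t+s)\ge\varepsilon|t-s|.$$

Finally, $t_i>s_j$ exactly when $i\le j$. *Q.E.D.*

This pattern is a finite form of the one in Grothendieck's (1952) double-limit criterion. It also appears in Example 4 of Milgrom and Segal.

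**DEFINITION:** An $N\times N$ matrix $A$ is an *$\varepsilon$-ladder* if $\varepsilon\le A_{ij}\le1$ for $i\le j$ and $-1\le A_{ij}\le-\varepsilon$ for $i>j$.

**THEOREM 2:** *Every $\varepsilon$-ladder of size $N$ has rank at least $c(\varepsilon\log N)^{2+\kappa}$, where $\kappa=1/2000$.*

The rest of this section proves Theorem 2.

### 2.2. *Three Lemmas*

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell_p$ norm of the singular values, and $\preceq$ for the semidefinite order. We use Hölder's inequality for these norms and the fact that taking a block or a partial trace does not increase $\|\cdot\|_1$ (Bhatia (1997), Watrous (2018)). For $p=1/2$ we use (McCarthy (1967))

$$\|PQ\|_{1/2}\le\|P\|_1\|Q\|_1,\qquad\|P+Q\|_{1/2}^{1/2}\le\|P\|_{1/2}^{1/2}+\|Q\|_{1/2}^{1/2}.\tag{2}$$

The first lemma is the classical test against the Hilbert kernel (compare Kwapień and Pełczyński (1970)). By itself it gives the exponent $2$.

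**LEMMA 1:** *Let $\nu$ be a measure on a finite ordered set, with total mass in $[1/2,1]$ and atoms at most $\alpha\le e^{-2}$. If $H(i,j)\ge\varepsilon$ for $i<j$ and $H(i,j)\le-\varepsilon$ for $i>j$, then the kernel $H$ on $L^2(\nu)$ satisfies $\|H\|_1\ge(\varepsilon/\pi)(\log(1/\alpha)-2)$.*

PROOF: Represent the atoms by consecutive subintervals of $[0,\ell]$, where $\ell$ is the total mass. The kernel $\mathbf 1_{|v-u|>\alpha}/(v-u)$ has norm at most $\pi$ on $L^2(\mathbb R)$, because $|\int_z^\infty w^{-1}\sin w\,dw|\le\pi/2$ for all $z\ge0$. Points more than $\alpha$ apart belong to different atoms. Therefore

$$\pi\|H\|_1\ge\varepsilon\iint_{|v-u|>\alpha}\frac{du\,dv}{|v-u|}\ge2\varepsilon\ell\,(\log(\ell/\alpha)-1),$$

which implies the claim. *Q.E.D.*

In the next two lemmas all random variables take finitely many values, and $J$ is one of them. A *message of cost $q$ given $\omega$* is a random variable $\omega'$, possibly on a larger probability space, with conditional mutual information $I(J;\omega'\mid\omega)\le q$. When no $\omega$ is mentioned, it is constant.

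Lemma 2 is a matrix version of the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012).

**LEMMA 2:** *Let $Y_1,\dots,Y_m$ be positive semidefinite $n\times n$ matrices of trace at most one that are functions of $(J,\omega_0)$. Let $\pi_1,\dots,\pi_m$ be functions of $J$, and let $q,\eta>0$. There is a random variable $\omega$ that determines $\omega_0$, satisfies $I(J;\omega\mid\omega_0)\le2mq\eta^{-2}\log(n+1)$, and has*

$$\mathbb E\big\|\mathbb E[Y_b\mid\pi_b,\omega,\omega']-\mathbb E[Y_b\mid\pi_b,\omega]\big\|_1\le\eta$$

*for every $b$ and every message $\omega'$ of cost $q$ given $\omega$.*

PROOF: Add one diagonal entry to each $Y_b$ to make its trace one. With $\mathrm{Ent}(P)=-\operatorname{tr}P\log P$, consider

$$\sum_b\mathbb E\,\mathrm{Ent}\big(\mathbb E[Y_b\mid\pi_b,\omega]\big)\in[0,m\log(n+1)].$$

Appending a message to $\omega$ lowers each term by the expected relative entropy of the new conditional expectation with respect to the old one. The matrix Pinsker inequality states that $\operatorname{tr}P(\log P-\log Q)\ge\frac12\|P-Q\|_1^2$ for positive semidefinite matrices of trace one (Watrous (2018)). Thus a message that violates the conclusion lowers the sum by more than $\eta^2/2$. Start from $\omega_0$ and append such messages until none remains. Their costs add by the chain rule. *Q.E.D.*

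The next lemma says that a random matrix that cannot be predicted from a cheap message is nearly uncorrelated with every $FF^\top$ of moderate dimension. The message in its proof is the "pretty good measurement" of Hausladen and Wootters (1994).

**LEMMA 3:** *Let an $n\times n$ matrix $Y$ and a vector $F\in\mathbb R^D$ be functions of $J$, with $\|Y\|_\infty\le\tau$ and $|F|\le1$. Suppose that $\mathbb E\|\mathbb E[Y\mid\omega']\|_1\le\eta$ for every message of cost $\log(2D)$. Then $\|\mathbb E[Y\otimes FF^\top]\|_1\le\sqrt{2n\tau\eta}$.*

PROOF: Let $\mu$ be the law of $J$, and let $J'$ be an independent copy. Put

$$G=\mathbb EFF^\top+D^{-1}\mathrm{Id},\qquad v=G^{-1/4}F,\qquad H(i,j)=(v(i)\cdot v(j))^2.$$

Then $0\le H\le D$. Since $\mathbb Evv^\top\preceq G^{1/2}$, we also have $\sum_j\mu(j)H(i,j)\le|F(i)|^2\le1$.

Given $J=i$, send $j$ with probability $\mu(j)H(i,j)$, and send a blank with the remaining probability. Each of these conditional laws has density at most $2D$ relative to the equal mixture of $\mu$ and the blank. The message therefore has cost $\log(2D)$. It follows that

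$$\|\mathbb E[Y\otimes vv^\top]\|_2^2=\mathbb E\big[H(J,J')\operatorname{tr}Y(J)^\top Y(J')\big]\le\tau\sum_j\mu(j)\big\|\mathbb E[H(J,j)Y(J)]\big\|_1\le\tau\eta.$$

Multiply $\mathbb E[Y\otimes vv^\top]$ on both sides by $\mathrm{Id}\otimes G^{1/4}$. Hölder's inequality and $\|\mathrm{Id}\otimes G^{1/4}\|_4^2\le\sqrt{2n}$ give the result. *Q.E.D.*

### 2.3. *A Regular Distribution on the Ladder*

Let $A$ be an $\varepsilon$-ladder and put $\Lambda=\varepsilon\log N$. It suffices to derive a contradiction from $\operatorname{rank}A\le\Lambda^{2+\kappa}$ when $\Lambda$ exceeds a large absolute constant. We make these assumptions for the rest of Section 2, and set

$$K=\lceil\Lambda^\kappa\rceil,\quad r=K^2,\quad R=K^{32},\quad\eta=K^{-130},$$

$$n=2\lceil K\Lambda^2\rceil,\quad T=2\sqrt K\Lambda,\quad\rho=100/R,\quad\tau=10^7R/\Lambda^2.$$

Thus $\Lambda\ge K^{1999}$, $\log(n+2)\le K$, $T\ge\sqrt n$, and $n\tau=O(K^{33})$.

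By John's theorem, a matrix of rank $d$ with entries in $[-1,1]$ has the form $h_i\cdot y_j$, with $h_i,y_j\in\mathbb R^d$ of length at most $d^{1/4}$ (Linial, Mendelson, Schechtman, and Shraibman (2007)). Taking $x_i=(h_i,y_i)/\sqrt T$, padded with zeros, gives

$$A_{ij}=T\,x_i^\top Mx_j,\qquad x_i\in\mathbb R^n,\quad|x_i|\le1,\quad\|M\|_\infty\le1.\tag{3}$$

For $Z\succeq0$ define $\varphi(Z)=\|Z^{1/2}MZ^{1/2}\|_1$, so that $\varphi(Z)\le\operatorname{tr}Z$. If $Z=PP^\top$, then $\varphi(Z)=\|P^\top MP\|_1$. In particular, $\varphi(\mathbb E\xi\xi^\top)$ is the trace norm of the kernel $\xi(i)^\top M\xi(j)$. Taking $P=(Z_1^{1/2},Z_2^{1/2})$ and discarding the off-diagonal blocks shows that $\varphi(Z_1+Z_2)\ge\varphi(Z_1)+\varphi(Z_2)$.

Put $W=\lfloor N^{1/R}\rfloor$, so that $\varepsilon\log W\ge\Lambda/(2R)$. Keep the first $W^R$ indices and identify them, in order, with the strings of $R$ digits in base $W$. For a random index $J$, let $\pi_b$ be its first $b$ digits, and put

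$$x=x_J,\qquad\Delta_b=\mathbb E[x\mid\pi_b]-\mathbb E[x\mid\pi_{b-1}].$$

**LEMMA 4:** *There are a distribution for $J$, vectors $\zeta_b$ determined by $\pi_b$, and matrices $Z_b\succeq0$ determined by $\pi_{b-1}$, for $b=1,\dots,R$, with the following properties. Write $\bar Z_b=\mathbb EZ_b$ and $\bar Z=\sum_b\bar Z_b$.*

(i) *$|\zeta_b|^2\le\rho$, $\operatorname{tr}Z_b\le\rho$, and $\|Z_b\|_\infty\le\tau$.*

(ii) *Both $\mathbb E\|\mathbb E[\zeta_b\zeta_b^\top\mid\pi_{b-1}]-Z_b\|_1$ and $\mathbb E\|\mathbb E[\Delta_b\zeta_b^\top\mid\pi_{b-1}]-Z_b\|_1$ are at most $\eta$.*

(iii) *$\mathbb E\|\mathbb E[Z_b\mid\omega']-\bar Z_b\|_1\le\eta$ for every message $\omega'$ of cost $K^4$.*

(iv) *$\bar Z\preceq\mathbb Exx^\top+E_0$ for some $E_0\succeq0$ of trace at most $\eta$.*

(v) *$\varphi(\bar Z)\ge1/(320\sqrt K)$.*

PROOF: Start with $J$ uniform. We apply Lemma 2 three times, with accuracy $\eta_0=K^{-170}$, obtaining successively finer variables $\omega_1,\omega_2,\omega_3$. In each application, protection against messages of cost $q$ adds at most $\beta q$ to the information about $J$, where $\beta=K^{374}$. Use in turn

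$$q=(\beta^2+\beta)K^4,\qquad q=\beta K^4,\qquad q=K^4.$$

Then $\omega_3$ is an admissible message for each of the first two applications, and $I(J;\omega_3)\le K^{1200}$.

In the first application use the matrix $\frac12(1,x)(1,x)^\top$ with each of $\pi_0,\dots,\pi_R$. Define

$$\Delta_b^1=\mathbb E[x\mid\pi_b,\omega_1]-\mathbb E[x\mid\pi_{b-1},\omega_1],\qquad\xi_b=\Delta_b^1\,\mathbf 1\{|\Delta_b^1|^2\le\rho\}.$$

In the second use $\xi_b\xi_b^\top$ with $\pi_{b-1}$. Put $S_b=\mathbb E[\xi_b\xi_b^\top\mid\pi_{b-1},\omega_2]$, and let $\Pi_b$ be the projection on the eigenspaces of $S_b$ with eigenvalues at most $\tau$. Define

$$\zeta_b=\Pi_b\xi_b,\qquad Z_b=S_b\Pi_b.$$

In the third use $Z_b$, with no conditioning on digits. The required distribution will be that of $J$ given a suitable value of $\omega_3$. Property (i) holds for every value.

*The errors.* Let $\Delta_b$ be computed given $\omega_3$. The first application gives $\mathbb E|\Delta_b-\Delta_b^1|\le4\eta_0$. Note that $\Delta_b^1\zeta_b^\top=\xi_b\xi_b^\top\Pi_b$. By the second application, the two errors in (ii), averaged over $\omega_3$, are at most $\eta_0$ and $5\eta_0$.

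A message may be chosen separately for each value of $\omega_3$. So by the third application, the supremum of the error in (iii) has average at most $\eta_0$.

For (iv), orthogonality of martingale differences gives $\mathbb E[xx^\top\mid\omega_3]\succeq\sum_b\mathbb E[\Delta_b\Delta_b^\top\mid\omega_3]$. Hence

$$\bar Z-\mathbb E[xx^\top\mid\omega_3]\preceq\sum_b\mathbb E\big[(S_b-\xi_b\xi_b^\top)+(\Delta_b^1\Delta_b^{1\top}-\Delta_b\Delta_b^\top)\mid\omega_3\big].$$

Let $E_0$ be the positive part of the right side. Its expected trace is at most $17R\eta_0$.

The sum of all these errors has expectation at most $24R\eta_0$. Thus (ii)–(iv) hold outside a set of values of $\omega_3$ of probability at most $24K^{-8}$.

*The lower bound.* Fix $b$ and $(\pi_{b-1},\omega_2)$, and let $\nu$ be the conditional law of the $b$th digit. Call a digit $i$ *good* if it makes $|\Delta_b^1|^2\le\rho$ and if $\nu(i)\le W^{-1/2}$.

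Since $\sum_b\mathbb E|\Delta_b^1|^2\le1$, the first requirement fails with probability at most $1/100$ when $b$ is uniform. The variable $\log(W\nu(i))$, evaluated at the realized digit, has mean at most $I(J;\omega_2)\le K^{1200}$. Its negative part has mean at most one. Since $\log W\ge K^{1900}$, the second requirement also fails with probability at most $1/100$. Hence, with probability at least $1/2$ over $(b,\pi_{b-1},\omega_2)$, the good digits have $\nu$-mass at least $1/2$.

Consider such a case. By (3), the kernel $T\xi_b(i)^\top M\xi_b(j)$ is bounded by $4$. On good digits, expand both differences $\Delta_b^1$. One term is an average of entries of $A$ whose row has digit $i$ and whose column has digit $j$, after the same prefix. The other three terms have rank at most one and are bounded by one. Lemma 1 gives

$$T\varphi(S_b)\ge\frac\varepsilon\pi\Big(\frac12\log W-2\Big)-3\ge\frac\Lambda{20R}.$$

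Inserting $\Pi_b$ changes the kernel by an operator of rank at most $2\rho/\tau$. That many singular values of the original kernel sum to at most $4\sqrt{2\rho/\tau}\le\Lambda/(40R)$. By Weyl's inequality, $T\varphi(Z_b)\ge\Lambda/(40R)$.

It follows that $\mathbb E\sum_b\varphi(Z_b)\ge1/(160\sqrt K)$. The sum never exceeds $100$. So some value of $\omega_3$ satisfying (ii)–(iv) has $\mathbb E[\sum_b\varphi(Z_b)\mid\omega_3]\ge1/(320\sqrt K)$. Superadditivity and homogeneity of $\varphi$ give (v). *Q.E.D.*

### 2.4. *A Gaussian Comparison*

Fix the distribution supplied by Lemma 4. Let $F(u)\in\mathbb R^D$ have coordinates

$$F_S(u)=e^{-|u|^2/2}\prod_{i\in S}u_i,\qquad S\subset\{1,\dots,n\},\quad|S|\le r+1.$$

Write $\hat x=(1,x)$ and $\Phi(x,u)=F(u)(\hat x\otimes F(u))^\top$. For an orthogonal matrix $P$, set

$$\theta=r/n,\qquad\lambda=10^{-9}/(nK),\qquad U=\sqrt\theta\,P(\bar Z+\lambda\,\mathrm{Id})^{-1/2}.$$

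Then $\|U\|_\infty^2=O(K^3)$. Let $g_0,g_1,\dots,g_R$ be centered Gaussian vectors with covariances $\lambda\,\mathrm{Id},\bar Z_1,\dots,\bar Z_R$, independent of each other and of $J$. With sums over $b=1,\dots,R$, define

$$u=U\Big(g_0+\sum_b\zeta_b\Big),\qquad\tilde u=U\Big(g_0+\sum_bg_b\Big),\qquad\tilde x=\mathbb Ex+\sum_bg_b.$$

**LEMMA 5:** *For every orthogonal $P$, $\|\mathbb E\Phi(x,u)-\mathbb E\Phi(\tilde x,\tilde u)\|_1\le K^{-6}$.*

PROOF: Define $(\Theta_iF)_S=F_{S\setminus\{i\}}$ if $i\in S$, and $(\Theta_iF)_S=0$ otherwise. Then $\partial_iF=(\Theta_i-u_i)F$. The matrix $\sum_i\Theta_i\Theta_i^\top$ is diagonal with entries $|S|$, so the row $\Theta=(\Theta_1,\dots,\Theta_n)$ has norm at most $\sqrt{r+1}$. Also, for $l=0,1,2,3$,

$$|u|^{2l}|F(u)|^2\le e^{-|u|^2}\sum_{j\le r+1}\frac{|u|^{2(j+l)}}{j!}\le(r+4)^l.$$

Consequently, for $l\le3$, the $l$th derivative of $FF^\top$ in directions $Uv_1,\dots,Uv_l$ has trace norm at most $K^{3l}\prod_j|v_j|$.

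Following Lindeberg (1922), replace $(\Delta_b,\zeta_b)$ by $(g_b,g_b)$ for $b=R,R-1,\dots,1$. At step $b$, expand $\Phi$ to second order about the point $(x',u')$ obtained by omitting the $b$th increment. Given the Gaussian vectors, this point depends only on $\pi_{b-1}$. Moreover, $|x'|\le1+|\sum_{j>b}g_j|$, and the last sum has second moment at most $100$.

Since $\Phi$ is affine in $x$, the Taylor remainder has trace norm at most $K^9(|\hat x'||\zeta_b|^3+|\Delta_b||\zeta_b|^2)$, and similarly for $g_b$. We have $\sum_b\mathbb E|\Delta_b|\le\sqrt R$ and $\mathbb E|g_b|^3=O(\rho^{3/2})$. The remainders therefore total $O(K^9R^{-1/2})=O(K^{-7})$.

Both $\Delta_b$ and $g_b$ have conditional mean zero. By (i) and (ii), $\mathbb E|\mathbb E[\zeta_b\mid\pi_{b-1}]|^2\le\tau+\eta$. So the first-order terms total $O(RK^3\sqrt{\tau+\eta})$.

In the second-order terms, (ii) lets us replace both conditional moments by $Z_b$, at a total cost of $O(RK^6\eta)$. Put $Y=Z_b-\bar Z_b$ and $Y'=UYU^\top$. What remains at step $b$ is the expectation of

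$$\frac12\sum_{i,j}Y'_{ij}\,\partial_{u_i}\partial_{u_j}\Phi+\sum_{i,j}(UY)_{ij}\,\partial_{u_i}\partial_{x_j}\Phi,$$

evaluated at $(x',u')$. Substitute $\partial_iF=(\Theta_i-u_i)F$. With $e_j=\partial\hat x/\partial x_j$, three of the resulting terms are

$$\sum_{i,j}Y'_{ij}(\Theta_iF)(\hat x'\otimes\Theta_jF)^\top,\qquad-(\operatorname{tr}Y')\Phi,\qquad\sum_{i,j}(UY)_{ij}(\Theta_iF)(e_j\otimes F)^\top.\tag{4}$$

In every other term, either an index is contracted with $u'$, or both indices lie on the same side of the outer product. Each such term has rank at most one. By the bounds on $\Theta$ and on $|u|^l|F|$, its norm is $O(K^6|\hat x'|\,\|Y\|_2)$. Since $\|Y\|_\infty\le\tau$, these terms total $O(RK^6\sqrt n\,\tau)$.

Each term of (4) is obtained from $Y\otimes\Phi(x',u')$ by multiplying by fixed matrices built from $U$ and $\Theta$, and possibly taking a block or a partial trace. Its expectation thus has trace norm at most $K^6\|\mathbb E[Y\otimes\Phi(x',u')]\|_1$.

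Condition on the Gaussian vectors and apply Lemma 3 to the vector $(F,\hat x'\otimes F)/(3+|\sum_{j>b}g_j|)$. Its outer square contains a multiple of $\Phi$ as a block. Its dimension is $(n+2)D$, and $\log(2(n+2)D)\le K^4$, so (iii) supplies the hypothesis of the lemma. The terms (4) therefore total $O(RK^6\sqrt{n\tau\eta})=O(K^{-10})$.

Every one of these totals is $O(K^{-7})$. *Q.E.D.*

### 2.5. *Comparing Consecutive Degrees*

The last step is related to the use of entrywise powers in Alon (2009) and to the matrices indexed by subsets in Wein, El Alaoui, and Moore (2019).

PROOF OF THEOREM 2: Put $\Gamma=\bar Z(\bar Z+\lambda\,\mathrm{Id})^{-1/2}$. Choose orthogonal matrices $P_1,P_2$ such that

$$P_1\Gamma^\top M\Gamma P_2^\top=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\qquad\sigma_1\ge\dots\ge\sigma_n\ge0,$$

and let $\sigma=\sum_i\sigma_i$. We have $\|\Gamma-\bar Z^{1/2}\|_2\le\sqrt{n\lambda}$ and $\|\Gamma\|_2\le\|\bar Z^{1/2}\|_2\le10$. Lemma 4(v) gives

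$$\sigma\ge\varphi(\bar Z)-20\sqrt{n\lambda}\ge\frac1{640\sqrt K}.\tag{5}$$

We shall show that $\sigma=O(1/K)$.

*The numbers $\sigma_i$ are spread out.* Let $\Sigma=\mathbb Exx^\top$. By Lemma 4(iv), $\Gamma\Gamma^\top\preceq\Sigma+E_0$, so $\Gamma$ equals $(\Sigma^{1/2},E_0^{1/2})$ times a contraction. By (3), $\|\Sigma^{1/2}M\Sigma^{1/2}\|_2\le1/T$. With $m=\lfloor(\Lambda/1280)^2\rfloor$, it follows that

$$\sum_{i\le m}\sigma_i\le\sqrt m/T+3\sqrt\eta\le\sigma/2.$$

Let $S$ be a uniform subset of size $r+1$, and put $w=\sum_{i\in S,\,i>m}\sigma_i$. Then $\mathbb Ew\ge\theta\sigma/2$. Each summand is at most $\sigma/(2m)\le\mathbb Ew$, because $rm\ge n$. The events $i\in S$ are negatively correlated, so $\mathbb Ew^2\le2(\mathbb Ew)^2$. Hölder's inequality gives

$$\Big(\mathbb E\sqrt{\textstyle\sum_{i\in S}\sigma_i}\Big)^2\ge\frac{(\mathbb Ew)^3}{\mathbb Ew^2}\ge\frac{\theta\sigma}4.\tag{6}$$

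*Gaussian moments.* Let $F^{(j)}$ consist of the coordinates of $F$ with $|S|=j$, and let $D_j=\binom nj$. The vector $\tilde u$ has covariance $\theta\,\mathrm{Id}$. Hence

$$\mathbb EF^{(j)}(\tilde u)F^{(j)}(\tilde u)^\top=\alpha_j\mathrm{Id},\qquad\alpha_j=\theta^j(1+2\theta)^{-n/2-j}.$$

For $j=r,r+1$, the number $p_j=\alpha_jD_j$ equals $(1+O(r^2/n))e^{-r}r^j/j!$. It thus lies between $c/K$ and $C/K$.

For $l=1,2$, take $P=P_l$ and define

$$\tilde B_l=\mathbb E\,F^{(r+1)}(\tilde u)\big(\tilde x\otimes F^{(r)}(\tilde u)\big)^\top.$$

We have $\mathbb E[\tilde x\mid\tilde u]=\mathbb Ex+\theta^{-1/2}\Gamma P_l^\top\tilde u$. By parity, the block of $\tilde B_l$ indexed by $(S,S')$ vanishes unless $S=S'\cup\{i\}$ for some $i$. In that case it is $\theta^{-1/2}\alpha_{r+1}$ times the $i$th column of $\Gamma P_l^\top$. Therefore $\tilde H=\tilde B_1(M\otimes\mathrm{Id})\tilde B_2^\top$ is diagonal, with entries $\theta^{-1}\alpha_{r+1}^2\sum_{i\in S}\sigma_i$. By (6),

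$$\|\tilde H\|_{1/2}\ge p_{r+1}^2\,\sigma/4.\tag{7}$$

*The actual moments.* Again take $P=P_l$ and $j\in\{r,r+1\}$. By Lemma 5, the second-moment matrix of $F^{(j)}(u)$ is within $K^{-6}$ of $\alpha_j\mathrm{Id}$ in trace norm. Project $F^{(j)}(u)$ on the eigenspaces of this matrix with eigenvalues at most $2\alpha_j$, and call the result $f_l^{(j)}$. The discarded part has second moment at most $2K^{-6}$. Thus $B_l=\mathbb Ef_l^{(r+1)}(x\otimes f_l^{(r)})^\top$ satisfies

$$\|B_l\|_1\le1,\qquad\|B_l-\tilde B_l\|_1\le4K^{-3}.$$

Put $H=B_1(M\otimes\mathrm{Id})B_2^\top$. Then (2) yields

$$\|\tilde H\|_{1/2}\le2\|H\|_{1/2}+64K^{-3}.\tag{8}$$

Realize $B_1$ and $B_2$ on independent samples, with indices $J$ and $J'$. By (3), for every orthogonal $Q$,

$$\operatorname{tr}(Q^\top H)=T^{-1}\,\mathbb E\big[A_{JJ'}\,(f_1^{(r)}\cdot f_2^{(r)})\,(f_1^{(r+1)}\cdot Qf_2^{(r+1)})\big].$$

The two inner products have second moments at most $4\alpha_r^2D_r$ and $4\alpha_{r+1}^2D_{r+1}$. Since $|A_{JJ'}|\le1$, the Cauchy–Schwarz inequality gives $\|H\|_1\le4T^{-1}\alpha_r\alpha_{r+1}\sqrt{D_rD_{r+1}}$. Consequently,

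$$\|H\|_{1/2}\le D_{r+1}\|H\|_1\le\frac{4p_rp_{r+1}}T\sqrt{\frac{D_{r+1}}{D_r}}\le\frac{4p_rp_{r+1}}K.\tag{9}$$

The last step uses $D_{r+1}/D_r\le n/r$ and $T\ge\sqrt n$. Together, (7)–(9) give $\sigma=O(1/K)$, which contradicts (5) for large $K$. *Q.E.D.*

## 3. APPLICATIONS

### 3.1. *The Greater-Than Matrix*

A matrix within $\gamma<1$ of the greater-than matrix becomes a $(1-\gamma)/(1+\gamma)$-ladder after division by $1+\gamma$. Theorem 2 therefore gives the following.

**COROLLARY 1:** *For each fixed error $\gamma\in(0,1)$, the approximate rank of the $N\times N$ greater-than matrix is $\Omega(\log^{2+\kappa}N)$, with a constant that depends on $\gamma$.*

We recall the known construction in the other direction. Place the indices at the leaves of a binary tree of depth $\lceil\log_2N\rceil$. Let $a_i$ and $b_i$ be the indicator vectors of the nodes at which the path to $i$ turns right and left, respectively. Then $a_i\cdot b_j=\mathbf 1\{i>j\}$, and all squared lengths are $O(\log N)$.

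The lemma of Johnson and Lindenstrauss (1984) maps these vectors into dimension $O(\log^3N)$ while changing inner products by at most $1/4$. For their images, $\frac23(1-2a_i\cdot b_j)$ is a $\frac13$-ladder of rank $O(\log^3N)$.

### 3.2. *Programs with Parameterized Constraints*

Let $V(t)=\sup\{f(x,t):x\in X,\ g(x,t)\ge0\}$, where $X$ is an arbitrary set and $g$ takes values in $\mathbb R^k$. Let $L(x,y,t)=f(x,t)+y\cdot g(x,t)$ for $y\in\mathbb R_+^k$.

**COROLLARY 2:** *Suppose that $f$ and $g$ are differentiable in $t$, and that $L$ has a saddle point $(x_t,y_t)$ at each $t\in[0,\delta]$. Suppose also that, for all $s,t,t'\in[0,\delta]$,*

$$|L_t(x_t,y_s,0)|\le1,\qquad|L_t(x_t,y_s,t')-L_t(x_t,y_s,0)|\le\varepsilon/2.$$

*If $V$ makes $N$ swings of size $\varepsilon$ in $(0,\delta]$, then $k+1\ge c(\varepsilon\log N)^{2+\kappa}$.*

PROOF: We may assume $N\ge2$. By the Mean Value Theorem, Theorem 1 applies with $B=L_t(\cdot,\cdot,0)$ and $\gamma=\varepsilon/2$. Both signs occur in its conclusion, so $|a|\le1$. Thus

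$$\tfrac12\big(f_t(x_{t_i},0)-a+y_{s_j}\cdot g_t(x_{t_i},0)\big)$$

is an $(\varepsilon/4)$-ladder of rank at most $k+1$. Apply Theorem 2. *Q.E.D.*

For data affine in $t$, the second inequality holds automatically. Under the hypotheses of Corollary 5 of Milgrom and Segal, multipliers are bounded and $L_t$ is uniformly continuous on the relevant compact set. Both inequalities then hold for some $\delta>0$ once the objective is rescaled.

The reduction can be reversed. Hence, up to constant factors in $\varepsilon$ and one constraint, bounding swings is the same problem as bounding the size of ladders.

**THEOREM 3:** *Suppose that an $\varepsilon$-ladder of size $N$ has rank at most $k$. Then there is a linear program over a simplex, with $k$ constraints and data affine in $t\in[0,1]$, whose value makes $N$ swings of size $\varepsilon/6$. One choice satisfies all constraints strictly for all $t$. Moreover, $|L_t(x,y,\cdot)|\le1$ for every $x$ and every multiplier $y$ that is optimal at some parameter value.*

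PROOF: Write the ladder as $h_i\cdot z_j$ with $h_i,z_j\in\mathbb R^k$. Choose $y^0\ge0$ so that every $y^j=y^0+z_j$ is nonnegative. Put $t_i=3^{2-2i}$ and $s_i=3^{1-2i}$.

We specify each vertex of the simplex by its Lagrangian, which is affine in $y$ and so determines $f$ and $g$. The vertices are

$$-t,\qquad\tfrac\varepsilon2t_i+(t-t_i)\,h_i\cdot(y-y^0),\qquad\pm h_i\cdot(y-y^0)-2,\qquad\sum_ly_l-b,\tag{10}$$

for $i=1,\dots,N$. Take $b$ so large that the last expression is at most $-1$ at $y^0,\dots,y^N$. The last vertex satisfies all constraints strictly. By duality, $V(t)$ is the minimum over $y\ge0$ of the largest expression in (10).

The second expression gives $V(t_i)\ge\varepsilon t_i/2$. At $t=s_j$ and $y=y^j$ it is at most $\varepsilon t_i/2-\varepsilon|t_i-s_j|$. Since $|t_i-s_j|\ge(t_i+s_j)/2$, this is at most $-\varepsilon s_j/2$, as are the other expressions. Hence $V(s_j)\le-\varepsilon s_j/2$. The first vertex and the multiplier $y^N$ show that $V(0)=0$.

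Finally, $y^0$ shows that $V\le1$. Every optimal multiplier therefore has $|h_i\cdot(y-y^0)|\le3$, and so $|L_t|\le3$. Divide all the data by three. *Q.E.D.*

With the ladder of Section 3.1, $O(\log^3N)$ constraints thus produce $N$ swings of size $1/18$. These programs satisfy all the hypotheses of Milgrom and Segal's Corollary 5. No refinement of that result can therefore bound the number of swings, under our normalization, by a polynomial in the number of constraints.

### 3.3. *Zero-Sum Games*

Mills (1956) found the directional derivative of the value of a matrix game. When the slope is bounded at every pair of pure strategies, the number of swings is much smaller, and we can determine the order of its logarithm.

**THEOREM 4:** *Consider finite zero-sum games in which the minimizer has $k\ge2$ pure strategies and every payoff is affine in $t\in[0,1]$, with slope in $[-1,1]$. Let $\varepsilon\le1/4$. The value in mixed strategies makes at most $k^{C/\varepsilon}$ swings of size $\varepsilon$, however many strategies the maximizer has. If $k\ge\varepsilon^{-7}$, the value of some such game makes at least $k^{c/\varepsilon}$ swings of that size.*

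PROOF: Suppose there are $N\ge2$ swings. As in Corollary 2, Theorem 1 yields an $(\varepsilon/2)$-ladder $h_i\cdot y_j$, where $h_i\in[-1,1]^k$ and each $y_j$ is a probability vector. Regard $h$ and $y$ as step functions on $N$ equal subintervals of $[0,1]$, and let

$$\mathcal Hh(v)=\mathrm{p.v.}\int_0^1\frac{h(u)}{v-u}\,du.$$

In $\int y\cdot\mathcal Hh$, the diagonal squares contribute zero and the rest of the integrand is positive. The calculation in Lemma 1 gives

$$\varepsilon(\log N-1)\le\int_0^1y\cdot\mathcal Hh\le\int_0^1\max_l|(\mathcal Hh)_l|.$$

The Hilbert transform has norm at most $Cp$ on $L^p$ for $p\ge2$ (Pichorides (1972)). The last integral is thus at most $Cpk^{1/p}$. Taking $p=2+\log k$ proves the upper bound.

For the lower bound, put $m=\lfloor1/(4\varepsilon)\rfloor$. Choose a prime $p$ between $\frac12(k/m)^{1/3}$ and $(k/m)^{1/3}$. Since $k\ge\varepsilon^{-7}$, we have $p\ge2m^2$ and $p\ge2k^{1/7}$. Order $\{0,\dots,p-1\}^m$ lexicographically. For a string $i$, define a polynomial modulo $p$ by $P_{i,b}(z)=\sum_{l<b}i_lz^{l-1}$.

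The minimizer's pure strategies are the quadruples $(b,z,v,e)$ with $1\le b\le m$ and $z,v,e\in\{0,\dots,p-1\}$, duplicated as needed to reach $k$. Let $y_j$ choose $b$ and $z$ uniformly and play $(b,z,P_{j,b}(z),j_b)$. Put

$$h_i(b,z,v,e)=\mathbf 1\{v=P_{i,b}(z)\}\operatorname{sign}(e-i_b).$$

If $i$ and $j$ first differ at position $b$, that position contributes $\operatorname{sign}(j_b-i_b)/m$ to $h_i\cdot y_j$. Earlier positions contribute zero. At each later position the two polynomials are distinct and agree at fewer than $m$ points, so those positions together contribute at most $m/p\le1/(2m)$ in absolute value. Taking rows in odd places and columns in even places gives a $1/(2m)$-ladder of size $N=\lfloor p^m/2\rfloor\ge k^{c/\varepsilon}$.

Renumber these rows $h_1,\dots,h_N$, and take $t_i,s_i$ as in Theorem 3. Give the maximizer one strategy with payoff $-t$ and, for each $i$, one with payoff $t_i/(4m)+(t-t_i)h_i(\cdot)$. The calculation following (10) gives $V(0)=0$, $V(t_i)\ge t_i/(4m)$, and $V(s_i)\le-s_i/(4m)$. *Q.E.D.*

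## 4. CONCLUSION

The number of times that the difference quotients of a constrained value function can oscillate is governed by the rank of ladders. This quantity does not depend on how the choices are labeled or on any topology they carry. Theorem 2 shows that the usual comparison of norms understates that rank by a power of $\log N$.

For zero-sum games with many strategies we have determined the logarithm of the number of swings up to a constant factor. For general programs we have not. The number of constraints needed for $N$ swings of a fixed small size lies between $\log^{2+\kappa}N$ and $\log^3N$, up to constant factors, and the exact exponent remains to be found.
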